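\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gap}{gap}

\title{Exact Reformulations of Near-Linear Size for Joint Replenishment\\ with Linear Costs and Quadratic Transport on Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An iteration of the primal--dual hybrid gradient method (PDHG) costs one pass over the linear program (LP), and many classical LPs are quadratically larger than the data that define them.
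We show that several of them have \emph{exact} reformulations of near-linear size.
The common tool replaces a complete bipartite family of max-selection rows by a few merging networks.

Consider the joint replenishment problem (JRP) with $N$ items and $T$ periods, whose demands and per-unit purchase and holding costs are integers of at most $U$.
Its LP relaxation has $\Theta(NT^2)$ nonzeros.
We give an LP with $O(NT\log^2T\log^2(TU))$ nonzeros that assigns the same cost to every fractional order plan.
When the costs are also non-speculative, a second reformulation runs PDHG on two boxes at $O(NT\log^2T\log^2U)$ operations per iteration.
If the joint order cost is at most a constant times the average item order cost, its iteration bound for a given duality gap exceeds that of the quadratic reformulation of Dentes and Lu by at most a factor $O(\log T)$.

For optimal transport with squared Euclidean cost on a uniform grid of $M$ points, in any dimension, we give an exact LP with $O(M\log M)$ nonzeros.
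The standard reduced model has $\Theta(M^{3/2})$ in the plane.
The construction also gives formulations of size $O(n\log n\log^2U)$ for stochastic dominance constraints and for the completion-time polytope with integer data bounded by $U$.
\end{abstract}

\section{Introduction}\label{sec:intro}

First-order LP solvers such as PDLP \cite{pdlp} are built on PDHG \cite{cp} and never factor a matrix.
Their memory and their time per iteration are proportional to the number of nonzeros in the model.
Dentes and Lu \cite{dl} recently showed that these solvers gain a great deal from reformulation.
They \emph{absorb} constraints into the projection step, which improves the constants in the convergence theory and the measured running times.
Absorption leaves the order of the per-iteration cost unchanged in both of their case studies.
For the joint replenishment problem (JRP) they identify the $\Theta(NT^2)$ size of the relaxation as the bottleneck, and their iterations still cost $\Theta(NT^2)$.

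This paper asks whether an exact reformulation can change that order.
With the classical per-unit costs, a JRP instance consists of only $O(NT)$ numbers.
Yet the tight formulations of a single item are quadratic in $T$.
This holds for the facility location formulation of Krarup and Bilde \cite{kb}, the shortest path formulation of Eppen and Martin \cite{em}, and the formulation of Pochet and Wolsey for non-speculative costs \cite{pw}.
The smaller models of Van Vyve and Wolsey \cite{vw} are approximate in general.
A single item can be optimized in $O(T\log T)$ time \cite{ft,whk,ap}, but those algorithms branch on intermediate values, so they do not supply a block that can be placed inside a larger LP.

Optimal transport between images is in a similar position.
The reduced model of Auricchio, Bassetti, Gualandi and Veneroni \cite{abgv}, used by GPU solvers such as HOT \cite{hot}, is quadratic in the length of each grid line.

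We remove the quadratic growth in both problems.
In each, the large part of the LP is a sum of terms $(a_s-b_t)_+$ over all pairs from two lists that the other constraints already keep sorted.
With unit weights, such a sum is a linear function of the two lists and their \emph{merged} list.
Merging can be written with $O(n\log n)$ linear constraints.

We prove the following.
\begin{itemize}
\item \textbf{A general reformulation.}
A sum of pairwise hinges over two sorted lists, with integer product weights, has an exact formulation of near-linear size (Theorem~\ref{thm:hinge}).
Table~\ref{tab:catalogue} lists the structures that inherit one.

\item \textbf{Joint replenishment.}
With integer per-unit costs and demands, the JRP relaxation has an exact formulation with $O(NT\log^2T\log^2(TU))$ nonzeros (Theorem~\ref{thm:jrp}).
For non-speculative costs we also give a saddle problem over two boxes with near-linear iteration cost, a data-free step size and an explicit rate (Theorem~\ref{thm:jrp-rate}).
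Some restriction on the costs is necessary (Proposition~\ref{prop:lower}).

\item \textbf{Optimal transport.}
The squared Wasserstein distance on a uniform grid of $M$ points has an exact formulation with $O(M\log M)$ nonzeros, in which both marginals may be variables (Theorem~\ref{thm:ot}).
\end{itemize}
To our knowledge, no exact formulation of near-linear size was known for either problem.
The results are theoretical, and we report no experiments.

\paragraph{Earlier work.}
The linear relaxation of a comparator network is due to Goemans \cite{goemans}, who used it to describe the permutahedron with $O(n\log n)$ inequalities.
Kaibel and Pashkovich \cite{kp} extended it to other reflections.
Lemma~\ref{lem:network} is a version of Goemans's argument that allows violated rows.
Counting ordered pairs by a rank sum goes back to Mann and Whitney \cite{mw}, and Joachims \cite{joachims} evaluates pairwise hinge losses by sorting.
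Differences of two small LPs are studied as virtual extended formulations in \cite{hl,bhkl}.
A bipartite hinge sum is such a difference.
Our observation is that the subtracted part is linear on sorted lists, so a single LP suffices.

\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $\xi_+=\max\{\xi,0\}$.
For integers $s,t$, the symbols $[s,t]$ and $(s,t]$ denote intervals of integers.
For a vector $u$ and an index set $R$ we write $u(R)=\sum_{s\in R}u_s$, abbreviated to $u(s,t]$ or $u[s,t]$ on intervals.
A list is \emph{sorted} if it is nondecreasing.
Throughout, $T,U\ge2$.

\section{Reformulation by merging networks}\label{sec:reform}

\subsection{Exact formulations and hinge blocks}

\begin{mydef}[Exact formulation]
An \emph{exact formulation} of $f:\RR^k\to\RR\cup\{+\infty\}$ is an identity
\[
f(\xi)=\min_v\{L(\xi,v): A(\xi,v)\ge q\}\qquad\text{for all }\xi\in\RR^k,
\]
with $L$ affine, $A$ linear and $\min\emptyset=+\infty$.
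Its \emph{size} is the total number of variables, rows and nonzeros of $A$.
It is \emph{homogeneous} if $L$ is linear and $q=0$.
A formulation of a polyhedron is a formulation of its indicator function.
\end{mydef}

An exact formulation can replace $f$ in any model that minimizes it, whatever other constraints are placed on $\xi$.

For $a\in\RR^m$, $b\in\RR^n$ and weights $h\in\ZZ_{\ge0}^m$, $d\in\ZZ_{\ge0}^n$, define the \emph{hinge block}
\begin{equation}\label{eq:hinge}
\Phi_{h,d}(a,b):=\sum_{s=1}^m\sum_{t=1}^n h_sd_t\,(a_s-b_t)_+ .
\end{equation}
We omit the subscripts when all weights are $1$.
In the language of \cite{dl}, this is a family of $mn$ max-selection groups of size two, and absorbing it leaves $mn$ dual variables.

\subsection{Comparator networks}

A \emph{comparator network} is an acyclic circuit with input wires $\xi_1,\dots,\xi_\ell$ and output wires $o_1,\dots,o_\ell$.
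Each gate reads two wires $u,u'$ and writes two new wires $v^-=\min\{u,u'\}$ and $v^+=\max\{u,u'\}$.
Every wire is either read by exactly one gate or is an output.

A \emph{sorting network} produces sorted outputs from every input, and $O(\ell\log\ell)$ gates suffice \cite{aks}.
An \emph{$(m,n)$ merging network} has $\ell=m+n$ inputs and produces sorted outputs whenever its first $m$ inputs and its last $n$ inputs are sorted.
Batcher's odd--even merge has $O(\ell\log\ell)$ gates, and at most $k2^k+1$ when $m,n\le2^k$; see \cite{batcher} and \cite[Section~5.3.4]{knuth}.
Both case studies use only this merge.

We treat every wire as a real variable and relax each gate to
\begin{equation}\label{eq:gate}
v^-+v^+=u+u',\qquad v^+\ge u,\qquad v^+\ge u'.
\end{equation}
The total violation of these rows is
\[
E:=\sum_{\text{gates}}\Big(|v^-+v^+-u-u'|+(u-v^+)_++(u'-v^+)_+\Big).
\]
Evaluating the gates exactly gives $E=0$.

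\begin{lem}[Relaxed networks, after \cite{goemans}]\label{lem:network}
Let $\rho$ be a permutation of $[\ell]$ such that the network sorts the input $(\rho(1),\dots,\rho(\ell))$.
For $c_1\le\dots\le c_\ell$ and arbitrary wire values, put
$\Delta:=\sum_kc_ko_k-\sum_jc_{\rho(j)}\xi_j$.
If $E=0$, then $\Delta\ge0$.
If $c_k=k$ for all $k$, then $\Delta\ge-\ell E$.
\end{lem}

\begin{proof}
Run the network exactly on $(\rho(1),\dots,\rho(\ell))$, and call the integer carried by a wire its rank.
Output $o_k$ has rank $k$.
At a gate, name the inputs so that $u$ has rank $j$ and $u'$ has rank $k>j$.
Then $v^-$ has rank $j$ and $v^+$ has rank $k$, and
\[
c_jv^-+c_kv^+-c_ju-c_ku'=c_j(v^-+v^+-u-u')+(c_k-c_j)(v^+-u').
\]
Sum over the gates.
Each internal wire occurs once with each sign, so the left sides add up to $\Delta$.
Each right side is nonnegative under \eqref{eq:gate}.
When $c_k=k$, both of its coefficients lie between $0$ and $\ell$, so it is at least $-\ell$ times the violation at that gate.
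\end{proof}

\subsection{Reformulating a hinge block}

Feed $(a,b)$ to an $(m,n)$ merging network and define
\begin{equation}\label{eq:L0}
L_0:=\sum_{k=1}^{m+n}k\,o_k-\sum_{s=1}^m s\,a_s-\sum_{t=1}^n(m+t)\,b_t .
\end{equation}

\begin{lem}[Unit weights]\label{lem:unit}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $a$ and $b$ are sorted and the gates are evaluated exactly, then $L_0=\Phi(a,b)$.
\item Let $a^\circ,b^\circ$ be sorted and let $\cS:=\{(s,t):a_s^\circ>b_t^\circ\}$.
For arbitrary values of all wires, including the inputs,
\[
L_0+(m+n)E\ \ge\ \sum_{(s,t)\in\cS}(a_s-b_t).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Merge $a^\circ$ and $b^\circ$, keeping the order within each list and placing $a^\circ$ first in ties.
The positions of $a_s^\circ$ and $b_t^\circ$ are
\[
\rho(s)=s+\#\{t:(s,t)\in\cS\},\qquad \rho(m+t)=m+t-\#\{s:(s,t)\in\cS\}.
\]
Hence, for all $a$ and $b$,
\begin{equation}\label{eq:rank}
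\sum_s\big(\rho(s)-s\big)a_s+\sum_t\big(\rho(m+t)-m-t\big)b_t=\sum_{(s,t)\in\cS}(a_s-b_t).
\end{equation}
The permutation $\rho$ increases on each of the two lists, so the merging network sorts it.
With $c_k=k$, the function $L_0$ equals $\Delta$ plus the left side of \eqref{eq:rank}.
Lemma~\ref{lem:network} now gives (b).

For (a), take $(a^\circ,b^\circ)=(a,b)$.
The outputs are the merged list, so $\Delta=0$, and the right side of \eqref{eq:rank} is $\Phi(a,b)$.
\end{proof}

Part (b) does not require the actual inputs to be sorted.
This is what allows PDHG to run on the network with no constraints except boxes.

\begin{thm}[Hinge blocks]\label{thm:hinge}
Let the entries of $h\in\ZZ_{\ge0}^m$ and $d\in\ZZ_{\ge0}^n$ have at most $B_h\ge1$ and $B_d\ge1$ bits.
There is a system $A(a,b,v)\ge0$ with
\[
O\big((m+n)\log(m+n)\,B_hB_d\big)
\]
rows and variables, each row having at most four nonzeros, all $\pm1$.
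There are also a linear function $L$ and row penalties $w_r>0$ with
$\sum_rw_r=O(\|h\|_1\|d\|_1\log(m+n))$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $a,b$ are sorted, then some $v$ satisfies all rows and has $L(a,b,v)=\Phi_{h,d}(a,b)$.
Every entry of this $v$ is an entry of $a$ or of $b$.
\item If $a^\circ,b^\circ$ are sorted, $a\ge a^\circ$ and $b\le b^\circ$, then for every $v$,
\[
L(a,b,v)+\sum_rw_r\big(-A_r(a,b,v)\big)_+\ \ge\ \Phi_{h,d}(a^\circ,b^\circ).
\]
\end{enumerate}
In particular, $\Phi_{h,d}(a,b)=\min_v\{L(a,b,v):A(a,b,v)\ge0\}$ for sorted $a,b$.
\end{thm}

\begin{proof}
We split the weights into bits, balance the resulting blocks, and merge each block.

\emph{Step 1: split into bits.}
Let $S_j$ be the set of $s$ for which bit $j$ of $h_s$ is one, and define $S_k'$ likewise from $d$.
Then
\begin{equation}\label{eq:bits}
\Phi_{h,d}(a,b)=\sum_{j=0}^{B_h-1}\sum_{k=0}^{B_d-1}2^{j+k}\,\Phi(a_{S_j},b_{S'_k}).
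\end{equation}
Discard the terms in which a set is empty.

\emph{Step 2: balance.}
In each remaining term, let $\sigma$ be the size of the smaller set.
Partition the larger set into pieces with sizes in $[\sigma,2\sigma-1]$, and pair each piece with the smaller set.
The term becomes a sum of unit blocks.
A block with a piece of size $\sigma'$ has $\ell=\sigma+\sigma'$ inputs, where $\ell\le2\sigma'$ and $\ell^2\le6\sigma\sigma'$.
Over the blocks of one term,
\[
\sum\ell\le2(m+n),\qquad \sum\ell^2\le6\,|S_j|\,|S_k'|.
\]

\emph{Step 3: merge.}
Give each block its own merging network with the rows \eqref{eq:gate}, writing each equation as two inequalities.
Give these rows the penalty $2^{j+k}\ell$.
Let $L$ be the sum of the functions $2^{j+k}L_0$ over all blocks.

A block has $O(\ell\log\ell)$ rows, so the first bound of Step~2 gives the size.
The second gives the bound on the penalties, because $\sum_{j,k}2^{j+k}|S_j||S_k'|=\|h\|_1\|d\|_1$.

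Sublists of sorted lists are sorted, so (a) follows by summing Lemma~\ref{lem:unit}(a).
For (b), sum Lemma~\ref{lem:unit}(b) and use $a_s-b_t\ge a_s^\circ-b_t^\circ$.
\end{proof}

\subsection{Structures with near-linear formulations}

For $e\in\ZZ^m$ and $f\in\ZZ^n$, consider the transportation problem with product costs, as a function of its marginals:
\[
\Psi_{e,f}(\mu,\nu):=\min\Big\{\sum_{s,t}e_sf_t\,\pi_{st}\ :\ \pi\ge0,\ \sum_t\pi_{st}=\mu_s,\ \sum_s\pi_{st}=\nu_t\Big\}.
\]
Let $B_e\ge1$ bound the bit lengths of the gaps between consecutive values of $e$ in sorted order, and define $B_f$ likewise.

\begin{prop}[Product-cost transport]\label{prop:transport}
The function $\Psi_{e,f}$ has a homogeneous exact formulation of size $O((m+n)\log(m+n)B_eB_f)$, with constraint coefficients in $\{0,\pm1\}$.
\end{prop}

\begin{proof}
Reorder so that $e$ is nonincreasing and $f$ is nondecreasing.
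Put $h_s:=e_s-e_{s+1}$ for $s<m$ and $d_t:=f_{t+1}-f_t$ for $t<n$.
Impose
\[
\mu,\nu\ge0,\qquad a_0=b_0=0,\qquad a_s=a_{s-1}+\mu_s,\qquad b_t=b_{t-1}+\nu_t,\qquad a_m=b_n .
\]
These rows describe the domain of $\Psi_{e,f}$, and they make $a$ and $b$ sorted.

For $s<s'$ and $t<t'$ we have $e_sf_t+e_{s'}f_{t'}\le e_sf_{t'}+e_{s'}f_t$.
Under this Monge condition the north-west corner rule is optimal \cite{hoffman}.
That rule assigns each level $0\le\theta<a_m$ to the pair $(s,t)$ with $a_{s-1}\le\theta<a_s$ and $b_{t-1}\le\theta<b_t$.
The cost at level $\theta$ is $e(\theta)f(\theta)$, where
\[
e(\theta)=e_m+\sum_{s<m}h_s\mathbf 1[\theta<a_s],\qquad
f(\theta)=f_1+\sum_{t<n}d_t\mathbf 1[\theta\ge b_t].
\]
The set $\{\theta:b_t\le\theta<a_s\}$ has length $(a_s-b_t)_+$.
Integrating the identity
$e(\theta)f(\theta)=(e(\theta)-e_m)(f(\theta)-f_1)+f_1e(\theta)+e_m(f(\theta)-f_1)$
therefore gives
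\[
\Psi_{e,f}(\mu,\nu)=\Phi_{h,d}\big(a_{[m-1]},b_{[n-1]}\big)+f_1\sum_se_s\mu_s+e_m\sum_t(f_t-f_1)\nu_t .
\]
Apply Theorem~\ref{thm:hinge} to the first term, which is absent if $m=1$ or $n=1$.
\end{proof}

Proposition~\ref{prop:transport} applies to any block of nonnegative LP variables that has product costs and enters the constraints only through its row and column sums.
An optimal block with fewer than $m+n$ positive entries is recovered from the marginals by the north-west corner rule.
Table~\ref{tab:catalogue} collects further consequences.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Structure & Definition & Proof\\
\midrule
Hinge block & $\sum_{s,t}h_sd_t(a_s-b_t)_+$ on sorted $a,b$ & Theorem~\ref{thm:hinge}\\
Product-cost transport & $\Psi_{e,f}(\mu,\nu)$ & Proposition~\ref{prop:transport}\\
Discrete Legendre rows & $\{(\varphi,\psi):\varphi_s+\psi_t\le e_sf_t\ \ \forall s,t\}$ & Appendix~\ref{app:catalogue}\\
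Stochastic dominance rows & $\{(\xi,v):\sum_jp_j(\xi_j-f_t)_+\le v_t\ \ \forall t\}$ & Appendix~\ref{app:catalogue}\\
Completion-time polytope & one machine, processing times $p$ & Appendix~\ref{app:catalogue}\\
\bottomrule
\end{tabular}
\caption{Structures with exact formulations of size $O(n\log n\log^2U)$, whose usual formulations have size $\Theta(n^2)$.
All indices range over $[n]$ with $n\ge2$.
The data are integers of absolute value at most $U$, with $h,d\ge0$ and $p>0$.}
\label{tab:catalogue}
\end{table}

\section{Halpern PDHG and theoretical guarantees}\label{sec:pdhg}

A smaller formulation helps PDHG only if the iteration count does not grow to compensate.
This section bounds that count by the total row penalty.
Consider
\begin{equation}\label{eq:penalty}
\min_{v\in\cX}\ F(v):=c_0+\langle c,v\rangle+\sum_rw_r(q_r-A_rv)_+,
\end{equation}
where $\cX$ is a unit cube, $w>0$, and $A$ has no zero row or column.
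It is the saddle problem
\[
\min_{v\in\cX}\ \max_{\lambda\in\cY}\ c_0+\langle c,v\rangle+\langle\lambda,q-Av\rangle,
\qquad \cY:=\{\lambda:0\le\lambda\le w\}.
\]
This is a \emph{complete split} in the sense of \cite{dl}: the projections enforce every constraint on both sides.
The dual function is
$F_D(\lambda)=c_0+\langle q,\lambda\rangle+\sum_j\min\{0,(c-A^\top\lambda)_j\}$,
and $\gap(v,\lambda):=F(v)-F_D(\lambda)$.

\paragraph{The algorithm.}
For positive diagonal matrices $\Lambda_\cX,\Lambda_\cY$, the PDHG map $\cT(v,\lambda)=(\hat v,\hat\lambda)$ is
\[
\hat v=\mathrm{proj}_\cX\big(v-\eta\Lambda_\cX^{-1}(c-A^\top\lambda)\big),\qquad
\hat\lambda=\mathrm{proj}_\cY\big(\lambda+\eta\Lambda_\cY^{-1}(q-A(2\hat v-v))\big).
\]
Both projections clip coordinates.
The reflected Halpern iteration \cite{ly} starts at a point $\zeta^0\in\cZ:=\cX\times\cY$ and sets
\begin{equation}\label{eq:halpern}
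\zeta^{k+1}=\tfrac{k+1}{k+2}\big(2\cT\zeta^k-\zeta^k\big)+\tfrac1{k+2}\zeta^0 .
\end{equation}

\paragraph{The known rate.}
Write $\Lambda=\mathrm{diag}(\Lambda_\cX,\Lambda_\cY)$ and
$P=\left(\begin{smallmatrix}\Lambda_\cX/\eta&A^\top\\A&\Lambda_\cY/\eta\end{smallmatrix}\right)$,
and let $\cZ^\star$ be the saddle set.
A matrix subscript denotes the induced norm, as in $\|\zeta\|_P^2=\zeta^\top P\zeta$.
Suppose that $\|\Lambda_\cY^{-1/2}A\Lambda_\cX^{-1/2}\|_2\le1$ and $0<\eta<1$, so that $0\prec P\preceq(2/\eta)\Lambda$.
For any nonempty polytopes $\cX,\cY$, with projections taken in the scaled norms,
\[
\|\zeta^k-\cT\zeta^k\|_P\le\frac{\dist_P(\zeta^0,\cZ^\star)}{k+1},
\qquad
\gap(\cT\zeta)\le\sqrt{2/\eta}\,\diam_\Lambda(\cZ)\,\|\zeta-\cT\zeta\|_P .
\]
The first bound is from \cite{lieder} and \cite[Corollary~1]{ly}; see also \cite[Section~3.2]{dl}.
The second holds for every $\zeta$ and is from \cite[Appendix~A.3]{dl}.
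Together they give
\begin{equation}\label{eq:known}
\gap(\cT\zeta^k)\le\frac{2\diam_\Lambda(\cZ)^2}{\eta(k+1)}.
\end{equation}

\begin{prop}[Rate from the penalties]\label{prop:rate}
For \eqref{eq:penalty}, take $(\Lambda_\cX)_{jj}=\sum_rw_r|A_{rj}|$ and $(\Lambda_\cY)_{rr}=\|A_r\|_1/w_r$.
Then for every $0<\eta<1$ and $k\ge0$,
\[
\gap(\cT\zeta^k)\le\frac{4}{\eta(k+1)}\sum_rw_r\|A_r\|_1 .
\]
\end{prop}

\begin{proof}
This is a weighted form of the scaling in \cite{pc}.
By Cauchy--Schwarz,
\[
|\lambda^\top Av|\le\sum_{r,j}|A_{rj}|\,\frac{|\lambda_r|}{\sqrt{w_r}}\,\sqrt{w_r}\,|v_j|\le\|\lambda\|_{\Lambda_\cY}\|v\|_{\Lambda_\cX},
\]
so the scaled norm of $A$ is at most $1$.
Each of the two boxes has squared diameter $\sum_rw_r\|A_r\|_1$.
Substitute into \eqref{eq:known}.
\end{proof}

\section{Applications}\label{sec:applications}

\subsection{The joint replenishment problem}

\subsubsection{The LP relaxation}

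Let $K_0\ge0$ be the joint order cost and $K=(K_1,\dots,K_N)\ge0$ the item order costs.
The relaxation \cite{lrs}, as written in \cite{dl}, is
\begin{equation}\label{eq:jrp}
\begin{aligned}
\min_{x,y,z\ge0}\quad&K_0\sum_sz_s+\sum_{i,s}K_iy_{is}+\sum_i\sum_{s\le t}H_{ist}x_{ist}\\
\text{s.t.}\quad&\sum_{s\le t}x_{ist}=1\quad(i\in[N],\ t\in[T]),\qquad
x_{ist}\le y_{is},\quad x_{ist}\le z_s\quad(i\in[N],\ s\le t).
\end{aligned}
\end{equation}
Let $\OPT$ be its optimal value, and let $V(y,z)$ be its value when the \emph{order plan} $(y,z)$ is fixed.
For $y,z\ge0$,
\[
V(y,z)=K_0\sum_sz_s+\sum_{i,s}K_iy_{is}+\sum_iG_i(\min\{y_i,z\}),
\]
where the minimum is taken coordinatewise and
\[
G_i(u):=\min\Big\{\sum_{s\le t}H_{ist}x_{st}:\ \sum_{s\le t}x_{st}=1\ \ \forall t,\quad 0\le x_{st}\le u_s\Big\}.
\]
For $u\ge0$, the value $G_i(u)$ is finite exactly when $u_1\ge1$.

\begin{ass}[Linear costs]\label{ass:linear}
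We have $H_{ist}=d_{it}\,(p_{is}+h_{is}+\dots+h_{i,t-1})$, where the demands $d_{it}$, unit purchase costs $p_{is}$ and unit holding costs $h_{is}$ are integers between $0$ and $U$.
\end{ass}

This is the classical dynamic lot-sizing cost model, with all three kinds of data free to vary by item and period.
The costs are \emph{non-speculative} if $p_{is}+h_{is}\ge p_{i,s+1}$ for all $i$ and $s<T$.
This holds, for example, when purchase prices are constant in time.

\subsubsection{The reformulation}

\begin{thm}[The JRP reformulation]\label{thm:jrp}
Under Assumption~\ref{ass:linear}, the function $V$ has an exact formulation of size $O(NT\log^2T\log^2(TU))$, with constraint coefficients in $\{0,\pm1\}$.
\end{thm}

The new LP therefore has the same optimal value and the same optimal order plans as \eqref{eq:jrp}.
This remains true after adding any constraints on $(y,z)$, including branching decisions and integrality.

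\begin{proof}
We pass to the shortest path formulation of \cite{em}, partition its arcs into product-cost blocks, and reformulate each block.
Fix an item, drop its index, and let $u\ge0$.
Put $\bar h_t:=h[1,t-1]$, $c_s:=p_s-\bar h_s$ and $\bar d_t:=d[1,t]$.
Then $H_{st}=d_t(c_s+\bar h_t)$.
By the assignment rows, the objective of $G(u)$ is the constant $\sum_td_t\bar h_t$ plus $\sum_{s\le t}d_tc_sx_{st}$.

\emph{Step 1: pass to a flow.}
We claim that, up to this constant, $G(u)$ equals
\begin{equation}\label{eq:flow}
\begin{aligned}
\min_{\pi\ge0}\quad&\sum_{s\le t}c_s(\bar d_t-\bar d_{s-1})\,\pi_{st}\\
\text{s.t.}\quad&\sum_t\pi_{1t}=1,\qquad
\sum_{s\le t}\pi_{st}=\sum_{t'>t}\pi_{t+1,t'}\ \ (t<T),\qquad
\sum_{t\ge s}\pi_{st}\le u_s\ \ (s\in[T]).
\end{aligned}
\end{equation}
Consider the invertible substitution $x_{st}=\sum_{t'\ge t}\pi_{st'}$.
It identifies the two objectives.
The equations of \eqref{eq:flow} become $x_{11}=1$ and $\sum_{s\le t}x_{st}=\sum_{s\le t+1}x_{s,t+1}$, which together are the assignment rows.
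The inequalities become $u_s\ge x_{ss}\ge x_{s,t}\ge x_{s,t+1}\ge0$ for $s\le t\le T$, with $x_{s,T+1}:=0$.
So \eqref{eq:flow} is the problem $G(u)$ with the extra requirement that $x_{st}$ be nonincreasing in $t$.

This requirement does not change the value.
Suppose $u_1\ge1$, since otherwise both problems are infeasible.
Let $\prec$ order the periods by increasing $c_s$, with ties broken by index.
Serving each demand from the cheapest available periods is optimal, and it gives
\[
x_{st}=\min\Big\{u_s,\ \Big(1-\sum_{r\le t,\ r\prec s}u_r\Big)_+\Big\},
\]
which is nonincreasing in $t$.

\emph{Step 2: partition the arcs.}
Split $[T]$ into a left and a right half, form the block of pairs with $s$ on the left and $t$ on the right, and recurse on both halves.
These blocks partition $\{(s,t):s<t\}$.
Their side lengths add up to $O(T\log T)$.
Keep the $T$ variables $\pi_{ss}$ as they are.

\emph{Step 3: reformulate the blocks.}
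The constraints of \eqref{eq:flow} involve a block only through its row and column sums.
The same is true of the cost term $-c_s\bar d_{s-1}\pi_{st}$.
Introduce these sums as variables.
The remaining cost of the block has the product form $c_s\bar d_t$, with integer factors of absolute value at most $TU$.
By Proposition~\ref{prop:transport}, all blocks of the item have a formulation of total size $O(T\log^2T\log^2(TU))$.
The rows of \eqref{eq:flow} now have $O(T\log T)$ nonzeros.
Finally, write each capacity row twice, with $y_{is}$ and with $z_s$ in place of $u_s$, and sum over the items.
\end{proof}

\subsubsection{Theoretical improvements for PDHG}

Theorem~\ref{thm:jrp} controls the cost of an iteration.
To control their number, we use a second formulation in which every variable lies between $0$ and $1$ and the penalties are small.
It starts from a closed form in the spirit of \cite{pw}.

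\begin{lem}[Monotone costs]\label{lem:monotone}
Suppose that $H_{itt}=0$ and $g_{ist}:=H_{ist}-H_{i,s+1,t}\ge0$ for all $s<t$.
Then for $u\ge0$ with $u_1\ge1$,
\[
G_i(u)=\sum_{s<t}g_{ist}\big(1-u(s,t]\big)_+ .
\]
\end{lem}

\begin{proof}
The cost of demand $t$ is $\sum_{s<t}g_{ist}\sum_{r\le s}x_{rt}$.
Every feasible $x$ has $\sum_{r\le s}x_{rt}\ge(1-u(s,t])_+$.
The choice $x_{st}=(1-u(s,t])_+-(1-u(s-1,t])_+$ is feasible and attains all these bounds.
\end{proof}

\begin{thm}[PDHG with near-linear iterations]\label{thm:jrp-rate}
Let Assumption~\ref{ass:linear} hold with non-speculative costs, and let $\kappa_i:=K_i+K_0>0$ for all $i$.
There is a problem of the form \eqref{eq:penalty} with the following properties.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Size.}
It has $O(NT\log^2T\log^2U)$ variables and rows.
Each row has at most four nonzeros, all $\pm1$.
\item \textbf{Exactness.}
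Its minimum is $\OPT$.
From any $v\in\cX$, an order plan $(y',z')$ with $V(y',z')\le F(v)$ can be computed in $O(NT\log T)$ operations.
\item \textbf{Rate.}
Run \eqref{eq:halpern} with the scaling of Proposition~\ref{prop:rate} and any $0<\eta<1$.
Let $(v,\lambda)=\cT\zeta^k$, and obtain $(y',z')$ from $v$.
Then, for an absolute constant $C$,
\[
V(y',z')-\OPT\ \le\ F(v)-F_D(\lambda)\ \le\ \frac{C\,T\log T\,(\|K\|_1+NK_0)}{\eta\,(k+1)} .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Replacing $h_{is}$ by $p_{is}+h_{is}-p_{i,s+1}$ and $p$ by $0$ changes $V$ only by the constant $\sum_{i,t}d_{it}p_{it}$.
So we may assume $p=0$ and $0\le h_{is}\le2U$.
Lemma~\ref{lem:monotone} then applies with $g_{ist}=h_{is}d_{it}$.
The construction is repeated for each item, and we drop the index $i$ from $h$, $d$ and the auxiliary objects.

\emph{Step 1: restrict each demand to a window.}
Let $\tau_t$ be the smallest $s\in[t]$ with $H_{ist}\le\kappa_i$.
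Every optimal solution of \eqref{eq:jrp} has $x_{ist}=0$ for $s<\tau_t$.
Otherwise, moving that amount to $x_{itt}$ and raising $y_{it}$ and $z_t$ by the same amount would lower the cost.

Call the nonempty sets $(j2^k,(j+1)2^k]\cap[T]$ \emph{dyadic}.
Partition each window $[\tau_t,t-1]$ into $O(\log T)$ dyadic intervals.
For a dyadic interval $I$, let $J_I$ be the set of $t$ whose partition uses $I$, and let $m_I:=\max I$.
We keep only the intervals with $J_I\ne\emptyset$.
The products $I\times J_I$ partition $\{(s,t):\tau_t\le s<t\}$, so
\begin{equation}\label{eq:budget}
\sum_I\big(|I|+|J_I|\big)=O(T\log T),\qquad
\sum_Ih(I)\,d(J_I)=\sum_tH_{i\tau_tt}\le\kappa_iT .
\end{equation}

\emph{Step 2: represent the interval sums.}
Let $\cR$ consist of all nonempty prefixes and suffixes of dyadic intervals, all $(m_I,t]$ with $t\in J_I$, and all $[\tau_t,t]$.
It has $O(T\log T)$ members and contains the singletons.

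Each $R\in\cR$ with $|R|\ge2$ is a disjoint union of two members $R',R''$.
Indeed, take a dyadic interval containing $R$ with $k$ minimal, and split $R$ between its two halves.
The left part is a suffix of one half and the right part is a prefix of the other.

Introduce a variable $\gamma_R$ for each such $R$.
Set $\gamma_{\{s\}}:=y_{is}$ and $\gamma_\emptyset:=0$.
Add the following rows, each with penalty $\kappa_i$:
\begin{equation}\label{eq:rows}
\gamma_R\le\gamma_{R'}+\gamma_{R''},\qquad \gamma_{[\tau_t,t]}\ge1,\qquad y_{is}\le z_s .
\end{equation}

\emph{Step 3: add the hinge blocks.}
For each $I$, apply Theorem~\ref{thm:hinge} with weights $(h_s)_{s\in I}$ and $(d_t)_{t\in J_I}$ to the inputs
\[
a_s:=1-\gamma_{(s,m_I]}\quad(s\in I),\qquad b_t:=\gamma_{(m_I,t]}\quad(t\in J_I).
\]
Let $F$ be the order cost $K_0\sum_sz_s+\sum_{i,s}K_iy_{is}$, plus the functions $L$ of all blocks, plus the penalized violations of all rows.
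Every variable ranges between $0$ and $1$ and occurs in some row.
The first bound in \eqref{eq:budget} gives (a).

For $u\ge0$, define the reference lists
\[
a_s^\circ(u):=1-\min\{1,u(s,m_I]\},\qquad b_t^\circ(u):=\min\{1,u(m_I,t]\}.
\]
Both are sorted, and $(a_s^\circ(u)-b_t^\circ(u))_+=(1-u(s,t])_+$.
If $u[\tau_t,t]\ge1$ for all $t$, then $u_1\ge1$ and the terms with $s<\tau_t$ vanish in Lemma~\ref{lem:monotone}.
For such $u$,
\begin{equation}\label{eq:sumblocks}
G_i(u)=\sum_I\Phi_{h_I,d_{J_I}}\big(a^\circ(u),b^\circ(u)\big).
\end{equation}

\emph{Step 4: the minimum is at most $\OPT$.}
Take an optimal $x$ in \eqref{eq:jrp}, with $y_{is}=\max_tx_{ist}$ and $z_s=\max_iy_{is}$.
Then $0\le y_{is}\le z_s\le1$, and Step~1 gives $y_i[\tau_t,t]\ge1$.
Set $\gamma_R=\min\{1,y_i(R)\}$.
The rows \eqref{eq:rows} hold, and the inputs of each block are the reference lists of $y_i$.
Complete each block by Theorem~\ref{thm:hinge}(a).
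All variables lie between $0$ and $1$ and no row is violated.
By \eqref{eq:sumblocks}, $F=V(y,z)=\OPT$ at this point.

\emph{Step 5: repair an arbitrary point.}
Let $v\in\cX$, and start from its order plan $(y,z)$.
For every row of \eqref{eq:rows}, let $\delta\ge0$ be its violation at $v$ and make one change.
\begin{itemize}
\item For the row of $\gamma_R$, add $\delta$ to $y_{is}$ and $z_s$ at $s=\max R$.
\item For the row $\gamma_{[\tau_t,t]}\ge1$, add $\delta$ to $y_{it}$ and $z_t$.
\item For the row $y_{is}\le z_s$, add $\delta$ to $z_s$.
\end{itemize}
The result $(y',z')$ satisfies $y_i'\le z'$ for all $i$.
The order cost rises by at most the penalty paid on \eqref{eq:rows}.

Split $R\in\cR$ recursively down to singletons.
The intervals that occur are distinct subsets of $R$.
By induction, $\gamma_R$ is at most $y_i(R)$ plus the violations of their splitting rows.
Each of these violations was added to $y_i$ inside $R$, so $\gamma_R\le y_i'(R)$.
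Counting the second kind of change as well gives $y_i'[\tau_t,t]\ge1$.

Since also $\gamma_R\le1$, the inputs of every block satisfy $a\ge a^\circ(y_i')$ and $b\le b^\circ(y_i')$.
By Theorem~\ref{thm:hinge}(b) and \eqref{eq:sumblocks}, the blocks of item $i$ contribute at least $G_i(y_i')$ to $F(v)$.
Hence $F(v)\ge V(y',z')\ge\OPT$.
With Step~4, this proves (b).

\emph{Step 6: sum the penalties.}
The rows \eqref{eq:rows} of item $i$ have total penalty $O(\kappa_iT\log T)$.
By Theorem~\ref{thm:hinge} and the second bound in \eqref{eq:budget}, so do its blocks.
Every row has $\|A_r\|_1\le4$, and $F_D(\lambda)\le\OPT$ by weak duality.
Proposition~\ref{prop:rate} now gives (c).
\end{proof}

Table~\ref{tab:rates} compares this result with the absorbed formulation of \cite{dl}.
That formulation has coupling norm $\sqrt2$ and squared diameters at most $2NT$ and $2T\|(K;K_0)\|_2^2$.
Its entry is \eqref{eq:known} with the best scalar choices of $\Lambda_\cX$ and $\Lambda_\cY$.

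\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
&Iterations to gap $\varepsilon$&Iteration cost and memory\\
\midrule
Absorbed formulation \cite{dl}&$O\big(T\sqrt N\,\|(K;K_0)\|_2/\varepsilon\big)$&$O(NT^2)$\\
Theorem~\ref{thm:jrp-rate}&$O\big(T\log T\,(\|K\|_1+NK_0)/\varepsilon\big)$&$O(NT\log^2T\log^2U)$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for the JRP relaxation with non-speculative linear costs, at a fixed $\eta$.}
\label{tab:rates}
\end{table}

Suppose $K_0=O(\|K\|_1/N)$.
Since $\|K\|_1\le\sqrt N\|K\|_2$, the new iteration bound is then at most $O(\log T)$ times the old one.
The bound on total work falls by a factor $\Omega(T/(\log^3T\log^2U))$.
For larger $K_0$, the iteration bound can lose a further factor of up to $\sqrt N$.

The formulation of \cite{dl} accepts arbitrary $H$.
Its benchmark instances perturb the entries of $H$ independently, so they are outside Assumption~\ref{ass:linear}.
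Arbitrary monotone costs cannot be compressed.

\begin{prop}[Some structure is necessary]\label{prop:lower}
Fix $K$, $K_0$ and a binary encoding of LPs.
For some $H$ as in Lemma~\ref{lem:monotone}, with all $g_{ist}\in\{0,1\}$, every exact formulation of $V$ needs at least $N(T-1)(T-2)/2$ bits.
\end{prop}

\begin{proof}
For $1\le s\le t\le T$, let $V_i(s,t)$ be the value of the order plan that equals $1$ everywhere except that $y_i=0$ on $(s,t]$.
By Lemma~\ref{lem:monotone}, it is a constant plus $-K_i(t-s)+\sum_{s\le s'<t'\le t}g_{is't'}$.
Hence, for $t\ge s+2$,
\[
g_{ist}=V_i(s,t)-V_i(s+1,t)-V_i(s,t-1)+V_i(s+1,t-1).
\]
So there are at least $2^{N(T-1)(T-2)/2}$ distinct functions $V$, and they need distinct encodings.
\end{proof}

\subsection{Optimal transport on a grid}

\subsubsection{The standard formulations}

Let $n\ge2$ and $D\ge1$, and consider the grid $[n]^D$ with $M=n^D$ points.
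For nonnegative vectors $\mu,\nu$ of equal total mass, the squared Wasserstein distance is
\[
W(\mu,\nu):=\min\Big\{\sum_{x,y\in[n]^D}\|x-y\|_2^2\,\pi_{xy}\ :\ \pi\ge0,\ \sum_y\pi_{xy}=\mu_x,\ \sum_x\pi_{xy}=\nu_y\Big\}.
\]
This LP has $M^2$ variables.
The reduced model of \cite{abgv} moves mass along one axis at a time and has $DM^{1+1/D}$ variables.

\subsubsection{The reformulation}

\begin{thm}[The transport reformulation]\label{thm:ot}
On the grid $[n]^D$, the function $W$ has an exact formulation of size $O(M\log M)$, with constraint coefficients in $\{0,\pm1\}$.
The implied constant is absolute.
An optimal plan can be recovered from an optimal solution in $O(D^2M)$ operations.
\end{thm}

\begin{proof}
We separate the axes as in \cite{abgv}, reformulate each line, and recover the plan.

\emph{Step 1: separate the axes.}
Take copies $0,\dots,D$ of the grid.
Join $x$ in copy $k-1$ to $x'$ in copy $k$ whenever they agree outside coordinate $k$, at cost $(x_k-x_k')^2$.
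Exactly one path leads from $x$ in copy $0$ to $y$ in copy $D$, and it costs $\|x-y\|_2^2$.
By path decomposition, $W(\mu,\nu)$ is the minimum cost of a flow from $\mu$ to $\nu$.

Let $\mu^k$ be the vector of flow through copy $k$, with $\mu^0=\mu$ and $\mu^D=\nu$.
Once these vectors are fixed, the flow problem separates.
For each $k$ and each grid line parallel to axis $k$, it is a transportation problem between the restrictions of $\mu^{k-1}$ and $\mu^k$ to that line.

\emph{Step 2: reformulate each line.}
With marginals $\alpha,\beta\in\RR^n$, the problem on a line has value
\[
\sum_ss^2\alpha_s+\sum_tt^2\beta_t+2\,\Psi_{e,f}(\alpha,\beta),\qquad e_s=-s,\quad f_t=t .
\]
Here $B_e=B_f=1$, so Proposition~\ref{prop:transport} gives size $O(n\log n)$, using one $(n-1,n-1)$ merging network.
Keep $\mu^1,\dots,\mu^{D-1}$ as variables.
There are $Dn^{D-1}$ lines, so the total size is $O(Dn^D\log n)=O(M\log M)$.

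\emph{Step 3: recover the plan.}
The north-west corner rule on each line gives an optimal flow with fewer than $2DM$ positive arcs.
Repeatedly remove a path together with its bottleneck amount.
Each path has $D$ arcs and empties at least one of them.
\end{proof}

Since $\mu$ and $\nu$ may be variables, a Wasserstein barycenter of $k$ histograms, restricted to the same grid, is the solution of an LP of size $O(kM\log M)$.

The constants are small in this application.
For two $512\times512$ images the original LP has about $6.9\times10^{10}$ variables, and the reduced model has about $2.7\times10^8$.
The reformulation uses $1024$ networks with at most $4609$ gates each.
That is fewer than $4.8\times10^6$ gates, each with two variables and the three constraints \eqref{eq:gate}.

\section{Conclusions}\label{sec:conclusions}

Exact reformulation can reduce the cost of a PDHG iteration by a polynomial factor.
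For the JRP with integer linear costs, and for quadratic transport on a uniform grid, the LP can be brought within logarithmic factors of the size of its input.
For non-speculative JRP costs with $K_0=O(\|K\|_1/N)$, this costs at most a logarithmic factor in the sublinear iteration bound.

Three questions remain.
The first is whether the dependence on bit length in Theorem~\ref{thm:hinge} can be removed.
With the present logarithmic factors the JRP saving is asymptotic, and we do not expect it to appear at horizons of a few hundred periods.
The second is how merging networks affect the sharpness constant that governs restarted PDHG, which we have not bounded.
The third is how the transport formulation performs on a GPU, since it is already much smaller at common image sizes.

\appendix

\section{The remaining entries of Table~\ref{tab:catalogue}}\label{app:catalogue}

After a change of sign, the rows in part (b) below express second-order stochastic dominance with scenario probabilities proportional to $p$ \cite{dr,luedtke}.
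The polytope in part (c) is the convex hull of the completion-time vectors of all orders of $n$ jobs on one machine without idle time \cite{queyranne}.
For $p=\mathbf 1$ it is the permutahedron treated in \cite{goemans}.

\begin{prop}\label{prop:catalogue}
Let $n\ge2$, and let $e,f\in\ZZ^n$ and $p\in\ZZ_{>0}^n$ have entries of absolute value at most $U$.
Each of the following has an exact formulation of size $O(n\log n\log^2U)$:
\begin{enumerate}[label=(\alph*)]
\item the set $\{(\varphi,\psi):\varphi_s+\psi_t\le e_sf_t\text{ for all }s,t\}$;
\item the set $\{(\xi,v):\sum_jp_j(\xi_j-f_t)_+\le v_t\text{ for all }t\}$;
\item the completion-time polytope with processing times $p$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose a function $\Theta$ has a homogeneous exact formulation with matrix $A$ and objective vector $L$.
Farkas' lemma gives
\begin{equation}\label{eq:farkas}
\{g:\langle g,\xi\rangle\le\Theta(\xi)\ \ \forall\xi\}
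=\{g:\exists\lambda\ge0,\ A^\top\lambda=L-(g,0)\}.
\end{equation}
The right side is a formulation of the same order of size.
Below, $S_k$ is the set of $j$ for which bit $k$ of $p_j$ is one, and empty sets are skipped.

(a) The rows hold if and only if $\langle\varphi,\mu\rangle+\langle\psi,\nu\rangle\le\Psi_{e,f}(\mu,\nu)$ for all $\mu,\nu$.
One direction is weak duality, and the other follows by taking unit vectors.
Apply \eqref{eq:farkas} to Proposition~\ref{prop:transport}.
For lists of length $O(n)$, the size is $O(n\log n\,B_eB_f)$.

(b) Introduce variables $v_{kt}$ with $\sum_k2^kv_{kt}\le v_t$.
For each $k$, it remains to impose
\[
v_{kt}\ \ge\ \sum_{j\in S_k}(\xi_j-f_t)_+\ =\ \max_{0\le s\le|S_k|}\,(\mathrm{top}_s-sf_t)\qquad\text{for all }t,
\]
where $\mathrm{top}_s$ is the sum of the $s$ largest entries of $\xi_{S_k}$.

Feed $\xi_{S_k}$ to a sorting network relaxed by \eqref{eq:gate}.
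Let $O_s$ be the sum of its last $s$ outputs, defined by a running sum.
Lemma~\ref{lem:network}, with $c$ the indicator of the last $s$ positions, gives $O_s\ge\mathrm{top}_s$.
Exact evaluation gives equality for all $s$ at once.
So it suffices to impose $O_s-v_{kt}\le sf_t$ for all $s,t$.
By (a) with $B_e=1$, this takes size $O(n\log n\log U)$ for each of the $O(\log U)$ bits.

(c) Let $\omega\in\RR^n$ be an objective vector and put $\xi_j=\omega_j/p_j$.
Scheduling $i$ before $j$ contributes $p_ip_j\xi_j$ to the objective.
Ordering the jobs by nondecreasing $\xi_j$ maximizes the contribution of every pair at once.
The support function of the polytope is therefore
\[
\sum_j\omega_jp_j+\sum_{i<j}p_ip_j\max\{\xi_i,\xi_j\}
=\sum_j\omega_jp_j+\tfrac12\sum_{i<j}p_ip_j(\xi_i+\xi_j)+\tfrac12\Phi_{p,p}(\xi,\xi).
\]
By \eqref{eq:farkas}, it is enough to give a homogeneous formulation of $\Phi_{p,p}(\xi,\xi)$ for unsorted $\xi$.

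Feed each $\xi_{S_k}$ to a relaxed sorting network with outputs $o^k$.
For each pair of bits $(k,k')$, feed $(o^k,o^{k'})$ to a relaxed merging network and charge $2^{k+k'}L_0$.
The total size is $O(n\log n\log^2U)$.
Exact evaluation attains $\Phi_{p,p}(\xi,\xi)$, by Lemma~\ref{lem:unit}(a) and \eqref{eq:bits}.

For the reverse inequality, let $a^\circ$ and $b^\circ$ be the sorted versions of $\xi_{S_k}$ and $\xi_{S_{k'}}$.
At any feasible point, Lemma~\ref{lem:unit}(b) gives
\[
L_0\ \ge\ \sum_sc_so_s^k+\sum_tc_t'o_t^{k'},\qquad
c_s=\#\{t:a_s^\circ>b_t^\circ\},\quad c_t'=-\#\{s:a_s^\circ>b_t^\circ\}.
\]
Both $c$ and $c'$ are nondecreasing.
Lemma~\ref{lem:network}, applied to the two sorting networks, bounds the right side below by
$\sum_sc_sa_s^\circ+\sum_tc_t'b_t^\circ=\Phi(\xi_{S_k},\xi_{S_{k'}})$.
Summing as in \eqref{eq:bits} completes the proof.
\end{proof}

\end{document}
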